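\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\T{{\mathsf{T}}}
\def\D{{\mathsf{D}}}
\def\N{{\mathsf{N}}}
\def\That{{\widehat{\mathsf{T}}}}
\def\Ec{{\mathcal{E}}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\re}{Re}

\title{Rest Points and Critical Minibatch Sizes of\\Online Deep Equilibrium Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online Deep Equilibrium RED (ODER) trains an image prior through a fixed-point iteration whose layers each read $w$ of the $b$ measurement blocks. It was designed to make $w$ independent of $b$ and to let the prior learn to suppress minibatch noise. We prove limits on both goals for least-squares problems with unconstrained weights and both passes run to steady state. For linear denoisers, white noise, and any injective measurement operator, the expected ODER update can vanish only if $w\ge\frac12(1-\rho)(1-\eta)\,b$. Here $\rho$ is the largest leverage of a block, and $\eta$ is the guaranteed contraction factor of a layer using the batch-optimal denoiser, assumed contractive. The constant $\frac12$ is optimal. For convolutional problems we find the critical minibatch size in closed form and show that training diverges almost surely below it. For linear denoisers in these problems, and in all problems whose blocks share a Hessian, every rest point of ODER reconstructs at least as badly \emph{in the online network itself} as the batch-trained denoiser. A lower bound linear in $b$, with a weaker constant, extends to deep denoisers with a dense input layer and a dense skip connection.
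\end{abstract}

\section{Introduction}

\emph{Regularization by Denoising (RED)}~\cite{red} reconstructs an image as the equilibrium between a measurement model and a denoiser. \emph{Deep equilibrium models (DEQ)}~\cite{deq,gilton} train the denoiser end-to-end by differentiating the equilibrium equation. When there are many measurements, each layer of this network is expensive. Liu, Xu, Gan, Shoushtari, and Kamilov~\cite{oder} therefore proposed \emph{ODER}, in which each layer reads a random minibatch of $w$ out of $b$ measurement blocks. Assuming that the denoiser remains contractive, they bound the average squared gradient of the batch loss along training, with a minibatch error term of order $1/\sqrt w$.

Two stronger conclusions are suggested by~\cite{oder}. First, $b$ does not appear explicitly in the bound, so one may hope that a fixed $w$ serves for all $b$. Second, the denoiser sees minibatch noise during training, so one may hope that it learns to remove this noise. This paper tests both hopes by studying the \emph{rest points} of ODER, the weights at which its expected update vanishes.

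We consider least-squares data terms, weights trained without projection or normalization, and passes run to steady state. The first three results concern linear denoisers.
\begin{enumerate}
\item If the blocks share a Hessian, then for any training data, the online error matrix at a rest point equals that of the batch-trained denoiser \emph{plus} an explicit positive semidefinite term (Theorem~\ref{t1}). This covers every least-squares problem allowed by the variance assumption of~\cite{oder}.
\item For white noise and any injective operator with block leverage bounded away from one, a rest point requires $w=\Omega(b)$, when the step size, the regularization parameter, and the batch-optimal denoiser are held fixed (Theorem~\ref{t2}).
\item For convolutional problems with white noise, we compute the exact threshold. Below it training diverges almost surely. Above it every rest point loses to the batch-trained denoiser at every frequency (Theorem~\ref{t3}).
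\item Denoisers of any depth with a dense input layer and a dense skip connection obey a similar lower bound. For small generic training sets they have no rest point at any $w$ (Theorem~\ref{t4}).
\end{enumerate}
To our knowledge these are the first lower bounds on the minibatch size of ODER. They concern its update rule, and they do not contradict the upper bounds of~\cite{oder}. The proofs are in the supplement.

\section{Background}

\textbf{Inverse problems.} An image $x^*\in\R^n$ is observed through $b\ge2$ blocks $y=(y_1,\dots,y_b)$ with fixed operators $A_i$, not all zero. The pair $(x^*,y)$ is drawn from a training distribution with finite second moments, for example a finite training set. Put
\[
g_i(x)=\tfrac12\|y_i-A_ix\|^2,\qquad H_i=A_i^\top A_i,\qquad u_i=A_i^\top y_i,
\]
and let $g,H,u$ be the averages over $i$. Throughout, $\|H_i\|\le\lambda$, $\tau>0$, and $0<\gamma<1/(\lambda+\tau)$.

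\medskip\noindent
\textbf{RED and DEQ.} Given a denoiser $\D_\theta$, batch RED returns the fixed point $\bar x$ of
\[
\T_\theta(x)=x-\gamma\big(\nabla g(x)+\tau(x-\D_\theta(x))\big).
\]
If $\D_\theta$ is a $\kappa$-contraction, then $\T_\theta$ contracts with factor
\begin{equation}\label{eta}
\eta=1-\gamma\tau(1-\kappa).
\end{equation}
Batch DEQ training minimizes $\ell(\theta)=\frac12\E\|\bar x-x^*\|^2$.

\medskip\noindent
\textbf{Inexact gradients.} Besides~\cite{oder}, upper bounds are known for unfolded networks with minibatch layers~\cite{sgdnet} and for stochastic implicit differentiation~\cite{grazzi}. Kong, Zhang, and Yuan~\cite{kong} treat perturbed passes through finite compositions, and give a scalar example in which zero-mean forward noise biases the gradient. Ramzi et al.~\cite{ramzi} study affine DEQs with a truncated deterministic forward pass. Loss of stability during DEQ training was observed in~\cite{jacreg}. These works do not identify the rest points of ODER or decide when they exist.

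\medskip\noindent
\textbf{Borrowed ideas.} We use stationary second-moment identities of the kind developed for stochastic gradient descent (SGD) in~\cite{mandt,yaida}. Our potential function comes from the link between weight symmetries and conservation laws~\cite{du,kunin}; a conservation law for linear DEQs with exact gradients appears in~\cite{dr}. The bias we analyze is related to attenuation in errors-in-variables regression~\cite{fuller} and to the double-sampling problem in reinforcement learning~\cite{baird}.

\section{ODER in Steady State}

\subsection{Forward Pass}

A hat denotes an average over $w$ independent uniform block indices, redrawn at each layer. The forward pass is
\begin{equation}\label{fw}
x^k=\That_\theta(x^{k-1})=\T_\theta(x^{k-1})-\gamma\hat\xi(x^{k-1}),\qquad \xi_i(x)=(H_i-H)x-(u_i-u).
\end{equation}
Given the data and $x$, the noise $\hat\xi(x)$ has mean zero and second moment $\frac1{wb}\sum_i\xi_i(x)\xi_i(x)^\top$.

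For a linear denoiser $\D(x)=Sx$, write
\[
M=H+\tau(I-S),\qquad J=I-\gamma M,\qquad \hat J=J-\gamma(\hat H-H).
\]
We call $S$ \emph{stable} if the map $\mathcal L(P)=\E[\hat JP\hat J^\top]$ has spectral radius below one. For the deep denoisers of Theorem~\ref{t4}, we call $\theta$ stable if $\Lip(\theta)<1$, where $\Lip(\theta)$ is the largest Lipschitz constant of $\That_\theta$ over all minibatches. A contractive denoiser is stable in either sense.

For stable weights, $x^k$ converges in law, jointly with the data, to a steady state $X$. The error of the online network and its error matrix are
\[
e=X-x^*,\qquad \Ec(\theta)=\E[ee^\top].
\]

\subsection{Backward Pass}

The backward pass freezes $X$ and iterates $v^k=[\nabla_x\That_\theta(X)]^\top v^{k-1}+e$ from $v^0=0$, using fresh minibatches. Its steady state $V$ satisfies
\begin{equation}\label{bw}
\E[V\mid X,x^*,y]=(I-\nabla_x\T_\theta(X))^{-\top}e.
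\end{equation}
Thus we take the number of iterations $K$ in~\cite{oder} to infinity, which removes truncation error and leaves only the effect of minibatching.

\subsection{Learning}

With a fresh example and fresh passes at each step, ODER updates
\begin{equation}\label{sgd}
\theta^{t+1}=\theta^t-\beta_t\Gamma(\theta^t),\qquad \Gamma(\theta)=[\nabla_\theta\T_\theta(X)]^\top V.
\end{equation}
The learning rates are deterministic, positive, and bounded, with $\sum_t\beta_t=\infty$. Training stops if it reaches unstable weights. A \emph{rest point} is a stable $\theta$ with $\E\,\Gamma(\theta)=0$.

When all entries of a linear denoiser are trained, \eqref{bw} gives $\E\,\Gamma(S)=\tau M^{-\top}\E[eX^\top]$. Hence a stable $S$ is a rest point exactly when
\begin{equation}\label{rest}
\E[eX^\top]=0.
\end{equation}

\section{Theoretical Analysis}

Each theorem names the assumptions it uses.

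\begin{assumption}\label{a1}
The blocks share a Hessian: $H_i=H$ for all $i$.
\end{assumption}
Assumption~4 of~\cite{oder} bounds the variance of $\hat\xi(x)$ uniformly in $x$. By~\eqref{fw}, for least squares this forces Assumption~\ref{a1}. The minibatch noise then has second moment $\Sigma/w$, where $\Sigma=\frac1b\sum_i\E[(u_i-u)(u_i-u)^\top]$.

\begin{theorem}\label{t1}
Train a linear denoiser under Assumption~\ref{a1}. Let $S_*$ be a stable stationary point of the batch loss $\ell$, with layer Jacobian $J_*$. Then every rest point $S$ of ODER, with steady state $X$, satisfies
\[
\Ec(S)=\Ec(S_*)+\gamma^2\tau^2\sum_{k\ge0}J_*^k\,(S-S_*)\,\E[XX^\top]\,(S-S_*)^\top(J_*^k)^\top .
\]
In particular $\Ec(S)\succeq\Ec(S_*)$, and $\tr\Ec(S)>\tr\Ec(S_*)$ unless $\Sigma=0$. In contrast, if $J_*\Sigma\ne0$, there are stable denoisers arbitrarily close to $S_*$ with $\tr\Ec$ strictly below $\tr\Ec(S_*)$.
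\end{theorem}
Both error matrices are measured in the online network, with the same $w$. So there is room to adapt the denoiser to minibatch noise, but at a rest point ODER gains nothing in any direction of image space. Rest points do exist for all large $w$ when $\E[uu^\top]\succ0$ (Section~\ref{pa}).

\begin{assumption}\label{a2}
The measurements are $y_i=A_ix^*+\eps_i$, where $\E[x^*x^{*\top}]=C\succ0$ and the stacked noise satisfies $\E[\eps x^{*\top}]=0$ and $\E[\eps\eps^\top]=\sigma^2I$ with $\sigma>0$.
\end{assumption}
Only second moments are prescribed, so neither the images nor the noise need be Gaussian. Define
\begin{equation}\label{defs}
R=\frac{\sigma^2}{b}C^{-1},\qquad S_*=I-\frac R\tau,\qquad \rho=\frac1b\max_i\|A_iH^\dagger A_i^\top\|\le1 .
\end{equation}
The batch equilibrium of $S_*$ is the best linear estimate $(H+R)^{-1}u$, so $S_*$ minimizes $\ell$ among linear denoisers. The \emph{block leverage} $\rho$ is small when the measurements are redundant. It equals $1/b$ under Assumption~\ref{a1}.

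\begin{theorem}\label{t2}
Train a linear denoiser under Assumption~\ref{a2}, with arbitrary operators $A_i$.
\begin{enumerate}
\item[(i)] If $H\succ0$, then every rest point satisfies
\[
\frac{(1-\rho)\gamma\sigma^2}{2w}\,I\preceq\Ec(S)\preceq C .
\]
Consequently, a rest point can exist only if
\begin{equation}\label{lb}
w\ge\frac{\gamma\tau}{2}\,(1-\rho)\,\|I-S_*\|\;b .
\end{equation}
If $\|S_*\|\le\kappa<1$, this implies $w\ge\frac12(1-\rho)(1-\eta)\,b$, with $\eta$ as in~\eqref{eta}.
\item[(ii)] If $\rho<1$ and the null space of $H$ is not invariant under $C$, then there is no rest point for any $w$.
\end{enumerate}
\end{theorem}
For small $\rho$, part (i) says that the $1/(1-\eta)$ layers of one guaranteed relaxation time must together read about $b/2$ blocks or more. For fixed $\gamma$ and $\tau$, and $\rho$ bounded away from one, a bounded minibatch can serve as $b\to\infty$ only if $S_*\to I$, that is, only if the prior becomes idle. If $S_*$ is held fixed instead, then $\sigma^2$ grows in proportion to $b$ relative to $C$. In~\cite{oder} this growth is absorbed in the variance constant. Part (ii) applies when the unmeasured part of the image is correlated with the measured part.

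\begin{assumption}\label{a3}
Images lie on a periodic grid, and $C$ and all $H_i$ are convolutions. Moreover $H\succ0$, $\rho<1$, and $\|S_*\|<1$. The denoiser $S$ ranges over all real convolutions, with gradients taken in the Frobenius inner product.
\end{assumption}
Convolutional blocks arise in intensity diffraction tomography, the first application in~\cite{oder}. The $H_i$ may differ. At a frequency $f$, let $h_i,h,c,r$ be the eigenvalues of $H_i,H,C,R$, and set
\[
q=\frac1{bh}\sum_i(h_i-h)^2,\quad a=2-\gamma(h+r),\quad \alpha_1=r(b-1)+q,\quad \alpha_0=r\big((b-1)(h+r)-q\big).
\]
The last three numbers are positive. Define
\begin{equation}\label{wc}
w_f=\frac{\gamma}{a^2}\Big(\sqrt{\gamma\alpha_0}+\sqrt{\gamma\alpha_0+a\alpha_1}\Big)^2,\qquad w_c=\max_f w_f .
\end{equation}

\begin{theorem}\label{t3}
Under Assumptions~\ref{a2} and~\ref{a3}, ODER has a rest point if and only if $w\ge w_c$.
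\begin{enumerate}
\item[(i)] If $w\ge w_c$, the mean training flow $\dot S=-\E\,\Gamma(S)$ started at $S_*$ converges to a rest point. Every rest point has strictly larger online mean squared error than $S_*$ at every frequency.
\item[(ii)] If $w<w_c$, then from any stable initialization, almost surely, the iteration~\eqref{sgd} either reaches an unstable denoiser or has $\sup_t\tr\Ec(S^t)=\infty$.
\end{enumerate}
For every $w$, the online loss $\tr\Ec$ attains its minimum over stable convolutions.
\end{theorem}
Below the threshold, the batch loss and the online loss both have stable minimizers, and ODER converges to neither. When $q=0$, formula~\eqref{wc} becomes
\begin{equation}\label{wc0}
w_f=\frac{\gamma r\,(b-1)}{\big(\sqrt2-\sqrt{\gamma(h+r)}\big)^2}.
\end{equation}
For $n=1$, the ratio of~\eqref{wc0} to the bound~\eqref{lb} tends to one as $\gamma\to0$, uniformly in $b$. The constant $\frac12$ in Theorem~\ref{t2} is therefore optimal.

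\begin{assumption}\label{a4}
The denoiser is $\D_\theta(x)=Sx+\N_\phi(Ux)$ with $\theta=(S,U,\phi)$. All entries of the matrices $S$ and $U$ are trained, and $\N_\phi$ is continuously differentiable, jointly in $\phi$ and its input.
\end{assumption}
The depth, width, and structure of $\N_\phi$ are arbitrary. For $z\in\R^n$, let $d_z$ be the dimension of the span of the vectors $(H_i-H)z$.

\begin{theorem}\label{t4}
Under Assumption~\ref{a4}, suppose that one of the following holds.
\begin{enumerate}
\item[(i)] Assumption~\ref{a2} holds, and for some unit vector $z$,
\[
w<4\gamma^2\sigma^2\big(1-(d_z+1)\rho\big)\frac{z^\top Hz}{z^\top Cz}.
\]
\item[(ii)] The training set has $p$ examples with $2p<\rank(H_2+\dots+H_b)$. The measurement noise of the first example lies outside a certain proper subspace, determined by the labels and the operators. The size $w$ is arbitrary.
\end{enumerate}
Then ODER has no rest point. From any stable initialization, almost surely, $\sup_t\|\theta^t\|=\infty$ or $\sup_t\Lip(\theta^t)\ge1$.
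\end{theorem}
If $C$ and the $H_i$ are convolutions, a real Fourier mode has $d_z\le1$. Condition (i) then holds whenever $w<4\gamma^2hr(1-2\rho)\,b$, which is again linear in $b$. The noise condition in (ii) holds almost surely when the noise has a density given the labels.

\section{Worked Examples}

\subsection{The Overshoot}

Take $n=1$ and equal blocks. Let $m$ be the batch-optimal reconstruction, scaled so that $\E m^2=1$, and index denoisers by $\bar x=sm$. Let $\gamma\to0$ while the variance $\omega\in(0,1)$ of the online network at $s=1$ stays fixed. In this limit the variance at $s$ is $\omega s$, and the online error exceeds the optimal batch error by
\[
(1-s)^2+\omega s .
\]
The best choice is $s=1-\omega/2$. Condition~\eqref{rest} reads $s^2+\omega s-s=0$, giving $s=1-\omega$. ODER moves in the right direction but exactly twice as far as it should, and returns to the excess error $\omega$ of the batch-trained denoiser. Theorem~\ref{t1} shows that a positive step size turns this tie into a loss.

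\subsection{The Size of the Threshold}

Consider equal blocks and a weakly measured frequency that $S_*$ removes, so $h\approx0$ and $r=\tau$. For the values $b=500$ and $\gamma\tau=0.02$ used for diffraction tomography in~\cite{oder}, formula~\eqref{wc0} gives $w_f\approx6.2$. This is well below the minibatch sizes tested there. For $\gamma\tau=1/2$, which the theory of~\cite{oder} allows when $\tau>\lambda$, it gives $w_f\approx b-1$.

\subsection{A Norm Constraint}\label{proj}

The experiments in~\cite{oder} use spectral normalization, which our theorems do not cover. As a simple model of it, project the mean flow of Theorem~\ref{t3} onto $\|S\|\le\kappa$, where $\|S_*\|<\kappa<1$. Section~\ref{pc} shows that, starting from $S_*$, the frequency response reaches $-\kappa$ at every $f$ with $w<w_f$.

We do not claim that this saturation is always harmful, but it can be. Take $n=1$, $A_i=C=1$, $\sigma^2=b\tau$, and $\gamma=1/(\tau+2)$. Then $S_*=0$, $J=\gamma(1+\tau S)$, the loss $\ell$ does not depend on $b$, and
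\[
\Ec(S)=2\ell(S)+\frac{\gamma^2\tau(b-1)}{w(1-J^2)}.
\]
For fixed $w$ and large $b$, training moves $S$ from $0$ to $-\kappa$. The ratio $\Ec(-\kappa)/\Ec(0)$ tends to $1/(1-\kappa^2)$ as $b\to\infty$ and then $\tau\to\infty$. This factor is unbounded as $\kappa\to1$.

\section{Conclusion and Future Work}

In the settings studied here, ODER needs minibatches proportional to $b$ to come to rest while the prior stays active. For linear denoisers with shared Hessians or convolutional structure, its rest points never improve on batch training.

The cause is that one noisy iterate supplies both the residual and the input of the denoiser. If the residual comes from a second, independent forward pass, as in double sampling~\cite{baird}, the mean update of a linear denoiser becomes $\tau M^{-\top}\E[(\bar x-x^*)\bar x^\top]=\nabla\ell(S)$ for every $w$. This restores the batch solution, though it does not adapt the denoiser to the noise. Truncated or accelerated passes, normalized convolutional networks, and the sharp constant for deep denoisers remain open.

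\appendix
\section*{Supplementary Material}

Sections~\ref{pa}--\ref{pd} prove the four theorems, each followed by the lemma it introduces, if any. We write $X^+=\That_\theta(X)$ for one more layer with a fresh minibatch, and $\hat\xi=\hat\xi(X)$. The triples $(X^+,x^*,y)$ and $(X,x^*,y)$ have the same law. Random vectors $v,v'$ are called \emph{orthogonal} if $\E[vv'^\top]=0$.

\section{Proof of Theorem~\ref{t1}}\label{pa}

\begin{proof}
Let $M_*=H+\tau(I-S_*)$ and $m=M_*^{-1}u$. Since $\nabla\ell(S_*)=\tau M_*^{-\top}\E[(m-x^*)m^\top]=0$, the vector $m-x^*$ is orthogonal to $u$. For any stable $S$, Lemma~\ref{l1} gives $\E[X\mid x^*,y]=M^{-1}u$, so $m-x^*$ is also orthogonal to $X$. With $d=X-m$, we get
\begin{equation}\label{pyth}
\Ec(S)=\E[(m-x^*)(m-x^*)^\top]+\E[dd^\top],\qquad \E[eX^\top]=\E[dX^\top].
\end{equation}
Under Assumption~\ref{a1}, one layer acts as
\[
X^+-m=J_*d+\gamma\tau(S-S_*)X+\gamma(\hat u-u).
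\]
The third term has conditional mean zero, so it is orthogonal to the other two. At a rest point, \eqref{rest} and~\eqref{pyth} show that the first two terms are orthogonal as well. Stationarity yields
\begin{equation}\label{lyap}
\E[dd^\top]=J_*\E[dd^\top]J_*^\top+\gamma^2\tau^2(S-S_*)\E[XX^\top](S-S_*)^\top+\frac{\gamma^2}w\Sigma .
\end{equation}
For the denoiser $S_*$ itself, the same equation holds without the middle term. The spectral radius of $J_*$ is below one, so we can solve both equations by iteration and subtract. Together with~\eqref{pyth}, this gives the stated identity.

Suppose the two traces are equal. The term $k=0$ then forces $(S-S_*)X=0$ almost surely. Taking conditional means gives $M_*\bar x=M\bar x=u$, so $\bar x=m$. Hence $0=\E[dX^\top]=\E[dd^\top]$, and~\eqref{lyap} gives $\Sigma=0$.

Finally, every stable $S$ satisfies
\[
\tr\Ec(S)=2\ell(S)+\frac{\gamma^2}w\sum_{k\ge0}\tr\big(J^k\Sigma(J^k)^\top\big).
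\]
Along the path $J=(1-s)J_*$, the derivative at $s=0$ is $-\frac{2\gamma^2}w\sum_kk\tr(J_*^k\Sigma(J_*^k)^\top)$. It is negative if $J_*\Sigma\ne0$.
\end{proof}

To see that rest points exist for large $w$, put $W=M^{-1}$ and note that
\[
\E[eX^\top]=(W-M_*^{-1})\,\E[uu^\top]\,W^\top+\frac{\gamma^2}w\sum_{k\ge0}J^k\Sigma(J^k)^\top .
\]
If $\E[uu^\top]\succ0$, then at $1/w=0$ this has a zero at $W=M_*^{-1}$ with invertible derivative. The implicit function theorem applies.

\subsection{The Steady State of a Linear Denoiser}

\begin{lemma}\label{l1}
For arbitrary operators and stable $S$, the matrix $J$ has spectral radius below one. The steady states $X$ and $V$ exist and can be realized so that they depend continuously on $S$ in $L^2$. They satisfy $\E[X\mid x^*,y]=M^{-1}u$ and~\eqref{bw}.
\end{lemma}
\begin{proof}
For independent minibatches, $\E\|\hat J_1\cdots\hat J_k\|_F^2=\tr\mathcal L^k(I)$. This decays geometrically, locally uniformly in stable $S$. By Jensen's inequality it bounds $\|J^k\|_F^2$. Numbering the minibatches from the last layer to the first shows that the passes converge in law to
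\[
X=\gamma\sum_{k\ge1}\hat J_1\cdots\hat J_{k-1}\hat u_k,\qquad V=\sum_{k\ge0}(\hat J'_1)^\top\cdots(\hat J'_k)^\top e,
\]
where primes mark the backward minibatches. In each term, the matrix product is independent of the vector it multiplies. Both series therefore converge in $L^2$, locally uniformly in $S$, which gives continuity. The conditional means follow term by term.
\end{proof}

\section{Proof of Theorem~\ref{t2}}\label{pb}

\begin{proof}
Let $S$ be a rest point, and put $Y=\E[XX^\top]$ and $\vartheta=(1-\rho)\gamma\sigma^2/(2w)$. Assumption~\ref{a2} gives
\[
\E[ux^{*\top}]=HC,\qquad \E[uu^\top]=HCH+\frac{\sigma^2}bH=HC(H+R).
\]
By~\eqref{rest} and Lemma~\ref{l1}, $Y=\E[Xx^{*\top}]=M^{-1}HC$. It follows that
\begin{equation}\label{mom}
\Ec=C-Y\preceq C,\qquad \E[Xu^\top]=M^{-1}\E[uu^\top]=Y(H+R).
\end{equation}

(i) Put $G=MX-u$, so that $X^+-x^*=e-\gamma G-\gamma\hat\xi$. Stationarity of the error matrix and Lemma~\ref{l2} give
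\begin{equation}\label{fd}
\E[eG^\top+Ge^\top]=\gamma\E[GG^\top]+\gamma\E[\hat\xi\hat\xi^\top]\succeq2\vartheta H .
\end{equation}
The learned matrix $M$ drops out of the left side. Indeed, by~\eqref{rest} and~\eqref{mom},
\[
\E[eG^\top]=-\E[eu^\top]=CH-Y(H+R)=\Ec H-YR .
\]
Let $z$ be a unit eigenvector of $\Ec$ for its least eigenvalue $\epsilon_0\ge0$. Then $Yz=(C-\epsilon_0I)z$. Since $\epsilon_0I\preceq\Ec\preceq C$,
\[
z^\top YRz=\frac{\sigma^2}b\big(1-\epsilon_0\,z^\top C^{-1}z\big)\ge0 .
\]
Testing~\eqref{fd} on $z$ now gives $\epsilon_0\,z^\top Hz\ge\vartheta\,z^\top Hz$, so $\epsilon_0\ge\vartheta$. In particular $\vartheta\|C^{-1}\|\le1$. This is~\eqref{lb}, because $\sigma^2\|C^{-1}\|=b\tau\|I-S_*\|$. The last claim follows from $\|I-S_*\|\ge1-\kappa$.

(ii) Stationarity and Lemma~\ref{l2} give $Y\succeq\gamma^2\E[\hat\xi\hat\xi^\top]\succeq2\gamma\vartheta H$, with $\vartheta>0$. Also $Y=Y^\top=CHM^{-\top}$. Thus
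\[
\ran H\subseteq\ran Y\subseteq C\ran H .
\]
The two outer spaces have the same dimension, so they coincide. Since $C$ is symmetric, it then also preserves the null space of $H$, contrary to the hypothesis.
\end{proof}

\subsection{The Minibatch Noise}

\begin{lemma}\label{l2}
Under Assumption~\ref{a2}, let $S$ be stable and put $B=\E[(X-H^\dagger u)(X-H^\dagger u)^\top]$. Then
\[
\E[\hat\xi\hat\xi^\top]=\frac1{wb}\sum_i\Big[(H_i-H)B(H_i-H)+\sigma^2\Big(H_i-\frac1bH_iH^\dagger H_i\Big)\Big]\succeq\frac{(1-\rho)\sigma^2}wH .
\]
\end{lemma}
\begin{proof}
Let $\bar\eps=\frac1b\sum_jA_j^\top\eps_j$ and $\zeta_i=u_i-H_iH^\dagger u$. Since $\ran A_i^\top\subseteq\ran H$,
\[
\xi_i(X)=(H_i-H)(X-H^\dagger u)-\zeta_i,\qquad \zeta_i=A_i^\top\eps_i-H_iH^\dagger\bar\eps .
\]
We have $\E[A_i^\top\eps_i\bar\eps^\top]=\sigma^2H_i/b$ and $\E[\bar\eps\bar\eps^\top]=\sigma^2H/b$. Hence $\zeta_i$ is orthogonal to $\bar\eps$, and so to $u=Hx^*+\bar\eps$. By Lemma~\ref{l1} it is also orthogonal to $X$, so the cross terms vanish. Finally,
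\[
\E[\zeta_i\zeta_i^\top]=\sigma^2A_i^\top\Big(I-\frac1bA_iH^\dagger A_i^\top\Big)A_i\succeq(1-\rho)\sigma^2H_i .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{t3}}\label{pc}

\begin{proof}
\emph{Reduction to one frequency.} Work in the unitary Fourier basis. Let $\mu\in\mathbb C$ be the eigenvalue of $M$ at frequency $f$, and let $\mu_*=h+r$. The map $\mathcal L$ multiplies the $(f,f')$ entry of a matrix by $\E[\hat J_f\overline{\hat J_{f'}}]$. By Cauchy--Schwarz, the largest modulus occurs with $f=f'$. Since $\E|\hat J_f|^2=|1-\gamma\mu|^2+\gamma^2qh/w$, the denoiser is stable exactly when, at every frequency,
\[
\Delta(\mu):=2\re\mu-\gamma|\mu|^2-\gamma qh/w>0 .
\]
The contraction $S_*$ is stable, so $\Delta(\mu_*)>0$ and $a>0$. Also $h+q=\sum_ih_i^2/(bh)\le\max_ih_i\le\rho bh$. Therefore $(b-1)h-q\ge(1-\rho)bh>0$, and $\alpha_0>0$.

We have $\E|u_f|^2=hc\mu_*$, $\E[x_f^*\overline{u_f}]=hc$, and $\sigma^2=brc$. Let $P=\E|X_f-u_f/\mu|^2$. The recursion $X^+-\bar x=J(X-\bar x)-\gamma\hat\xi$ and Lemma~\ref{l2} give
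\[
P=|1-\gamma\mu|^2P+\frac{\gamma^2}w\Big[qh\Big(P+hc\mu_*\Big|\frac1\mu-\frac1h\Big|^2\Big)+rc\big((b-1)h-q\big)\Big].
\]
Solving for $P$ yields
\begin{equation}\label{P}
P=\frac{hc}{|\mu|^2}\,\frac{\gamma Q(\mu)}{w\Delta(\mu)},\qquad Q(\mu)=\frac{q\mu_*|\mu-h|^2+r((b-1)h-q)|\mu|^2}{h}.
\end{equation}
Note that $Q(\mu)\ge r(1-\rho)b|\mu|^2$. Next,
\begin{equation}\label{psi}
\E[e_f\overline{X_f}]=\frac{hc\mu_*}{|\mu|^2}+P-\frac{hc}{\bar\mu}=\frac{hc}{|\mu|^2}\,\psi(\mu),\qquad \psi(\mu)=\mu_*-\mu+\frac{\gamma Q(\mu)}{w\Delta(\mu)}.
\end{equation}
The update $\Gamma$ is the orthogonal projection of $\gamma\tau VX^\top$ onto convolutions, so its mean has eigenvalue $\tau\E[e_f\overline{X_f}]/\bar\mu$. A stable $S$ is thus a rest point exactly when $\psi(\mu)=0$ at every frequency. This forces $\mu=\mu_*+s$ with $s$ real and positive.

\medskip\noindent
\emph{The threshold.} For real $\mu=\mu_*+s$, expanding gives $Q=\alpha_1\mu^2+q\mu_*(h-2\mu)$, and hence $Q+qhs=\mu(\alpha_1s+\alpha_0)$. Consequently
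\begin{equation}\label{quad}
\gamma Q(\mu)-ws\Delta(\mu)=\mu\,\pi(s),\qquad \pi(s)=w\gamma s^2-(wa-\gamma\alpha_1)s+\gamma\alpha_0 .
\end{equation}
A rest point therefore gives a positive root of $\pi$. Conversely, at a positive root, \eqref{quad} and $Q>0$ give $\Delta>0$ and $\psi=0$. A positive root exists exactly when $wa-\gamma\alpha_1\ge2\gamma\sqrt{w\alpha_0}$, which is equivalent to $w\ge w_f$. Choosing the same root at $f$ and $-f$ gives a real convolution. This proves the existence criterion.

\medskip\noindent
\emph{Part (i).} The mean flow decouples over frequencies and preserves real $\mu$, where it reads $\dot\mu=\tau^2hc\,\psi(\mu)/\mu^3$. Let $s_1$ be the smallest positive root of $\pi$. By concavity, $\Delta>0$ on $[\mu_*,\mu_*+s_1]$. By~\eqref{quad}, $\psi>0$ on this interval except at its right endpoint. So the flow from $\mu_*$ increases to $\mu_*+s_1$.

At any rest point, $\E|e_f|^2=c-hc/\mu$. At $S_*$, formula~\eqref{P} and $Q(\mu_*)=\mu_*\alpha_0$ give
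\[
\E|e_f|^2=c-\frac{hc}{\mu_*}+\frac{hc\,\gamma\alpha_0}{\mu_*w\Delta(\mu_*)}.
\]
The first error minus the second has the sign of $ws\Delta(\mu_*)-\gamma\alpha_0\mu$. Now use $w\Delta(\mu_*)=w\mu_*a-\gamma qh$, the equation $\pi(s)=0$, and the identity $\alpha_1\mu_*-\alpha_0-qh=2qr$. They give
\[
ws\Delta(\mu_*)-\gamma\alpha_0\mu=\gamma s\,(w\mu_*s+2qr)>0 .
\]

\medskip\noindent
\emph{Compactness.} Let $\Theta_j$ be the set of stable convolutions with $\tr\Ec\le j$. On $\Theta_j$ we have $P\le j$, so~\eqref{P} bounds each $\Delta(\mu)$ below by a positive constant. These bounds define a compact set of stable denoisers, on which $\Ec$ is continuous. Hence $\Theta_j$ is compact. It contains $S_*$ for large $j$, so $\tr\Ec$ attains its minimum.

\medskip\noindent
\emph{Part (ii).} Fix $f$ with $w<w_f$. We claim that $\re\psi(\mu)>0$ whenever $\Delta(\mu)>0$. For real $\mu<\mu_*$ this is clear from~\eqref{psi}. For real $\mu\ge\mu_*$ it follows from~\eqref{quad}, since $\pi>0$ on $[0,\infty)$. For complex $\mu$, passing to $\re\mu$ does not increase $Q$ and does not decrease $\Delta$. Hence $\re\psi(\mu)\ge\psi(\re\mu)>0$.

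Let $\Pi$ be the real projector onto the frequencies $\pm f$. By~\eqref{psi}, $\E\langle\Pi X,e\rangle$ is positive and continuous on $\Theta_j$, so it has a positive minimum there. By Lemma~\ref{l1}, $Z=\langle(I-J)\Pi X,V\rangle$ is continuous in $S$ in $L^1$. Its values on $\Theta_j$ form a compact subset of $L^1$ and are therefore uniformly integrable. Lemma~\ref{l3} shows that training almost surely leaves every $\Theta_j$, which proves (ii).
\end{proof}

For the projected flow of Section~\ref{proj}, the constraint acts separately on each frequency. If $w<w_f$, then $\dot\mu$ is positive and continuous on $[\mu_*,h+\tau(1+\kappa)]$. So $\mu$ reaches the right endpoint in finite time and stays there. This endpoint corresponds to the response $-\kappa$.

\subsection{A Potential That Training Increases}

\begin{lemma}\label{l3}
Let $\Pi$ be an orthogonal projector. Consider either the denoisers of Assumption~\ref{a4}, or those of Assumption~\ref{a3} with $\Pi$ a convolution. Put
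\[
Z=\langle(I-\nabla_x\T_\theta(X))\Pi X,\,V\rangle .
\]
Let $\Theta$ be a bounded set of stable weights on which $Z$ is uniformly integrable and $\E\langle\Pi X,e\rangle\ge\delta>0$. Then $\Theta$ contains no rest point, and~\eqref{sgd} leaves $\Theta$ almost surely.
\end{lemma}
\begin{proof}
With $M=H+\tau(I-S)$, we have $\T_\theta(x)=x-\gamma(Mx-u-\tau\N_\phi(Ux))$. In the linear case, omit all terms involving $U$. Consider the convex function
\[
\Phi(\theta)=\frac1{2\tau^2}\|M\Pi\|_F^2+\frac12\|U\Pi\|_F^2,\qquad \nabla_S\Phi=-\frac1\tau M\Pi,\qquad \nabla_U\Phi=U\Pi .
\]
In the convolutional case $\nabla_S\Phi$ is itself a convolution. The derivative of $\T_\theta(x)$ in the direction $\nabla\Phi$ is
\[
-\gamma\big(M-\tau\N_\phi'(Ux)U\big)\Pi x=-(I-\nabla_x\T_\theta(x))\Pi x .
\]
Thus $\langle\nabla\Phi,\Gamma\rangle=-Z$. By~\eqref{bw}, $\E Z=\E\langle\Pi X,e\rangle\ge\delta$, so $\Theta$ contains no rest point.

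Convexity gives $\Phi(\theta^{t+1})\ge\Phi(\theta^t)+\beta_tZ_t$. By uniform integrability, there is $L>0$ with $\E\min(Z,L)\ge\delta/2$ throughout $\Theta$. Let $t_\Theta$ be the first time at which $\theta^t\notin\Theta$. Telescoping all but the last term gives, for every $k$,
\[
\sum_{t<\min(k,t_\Theta)}\beta_t\min(Z_t,L)\le\sup_\Theta\Phi+L\sup_t\beta_t .
\]
The event $\{t<t_\Theta\}$ is determined before $Z_t$ is drawn. Taking expectations and letting $k\to\infty$ yields
\[
\E\sum_{t<t_\Theta}\beta_t\le\frac2\delta\Big(\sup_\Theta\Phi+L\sup_t\beta_t\Big)<\infty .
\]
Since $\sum_t\beta_t=\infty$, the time $t_\Theta$ is almost surely finite.
\end{proof}

\section{Proof of Theorem~\ref{t4}}\label{pd}

\begin{proof}
Let $\Theta_j=\{\theta:\|\theta\|\le j,\ \Lip(\theta)\le1-1/j\}$. On this set, the compositions $\That_1\circ\dots\circ\That_k(0)$ converge geometrically and define $X$, as usual for iterated contractions~\cite{df}. The series for $V$ in Lemma~\ref{l1}, with $\nabla_x\That_\theta(X)$ in place of $\hat J'$, also converges and gives~\eqref{bw}. Moreover $\|X\|\le j\max\|\That_\theta(0)\|$, with the maximum over minibatches, and $\|V\|\le j\|e\|$. Thus $|Z|\le2\|X\|\|V\|$ is bounded on $\Theta_j$ by a constant times $1+\|x^*\|^2+\|y\|^2$, and is uniformly integrable.

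By Lemma~\ref{l3}, applied to each $\Theta_j$, it suffices to find $\Pi$ and $\delta>0$ with $\E\langle\Pi X,e\rangle\ge\delta$ for all stable $\theta$. Completing the square and then replacing $X$ by $X^+=\T_\theta(X)-\gamma\hat\xi$ gives
\begin{equation}\label{drift}
\E\langle\Pi X,e\rangle=\E\|\Pi(X-\tfrac12x^*)\|^2-\tfrac14\E\|\Pi x^*\|^2\ge\frac{\gamma^2}{wb}\sum_i\E\|\Pi\xi_i(X)\|^2-\tfrac14\E\|\Pi x^*\|^2 .
\end{equation}
With $\eps_i=y_i-A_ix^*$ and $\bar\eps=\frac1b\sum_iA_i^\top\eps_i$, we also have
\begin{equation}\label{xi}
\xi_i(x)=(H_i-H)(x-x^*)+\bar\eps-A_i^\top\eps_i .
\end{equation}

(i) Take $\Pi=zz^\top$ and consider the vector $(z^\top\xi_i(X))_i\in\R^b$. Whatever $X$ is, the contribution of the first two terms in~\eqref{xi} lies in a fixed subspace of dimension at most $d_z+1$. The contribution of the third has a diagonal second-moment matrix, with entries $\sigma^2z^\top H_iz$. These entries sum to $\sigma^2b\,z^\top Hz$. Each is at most $\sigma^2\rho b\,z^\top Hz$, because $H_i\preceq\rho bH$. Projecting onto the orthogonal complement of the fixed subspace gives
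\[
\sum_i\E(z^\top\xi_i(X))^2\ge\sigma^2b\big(1-(d_z+1)\rho\big)z^\top Hz .
\]
By~\eqref{drift}, we may take
\[
\delta=\frac{\gamma^2\sigma^2}w\big(1-(d_z+1)\rho\big)z^\top Hz-\frac14z^\top Cz>0 .
\]

(ii) Let $\Pi$ project onto the orthogonal complement of the $p$ labels. Then $\E\langle\Pi X,e\rangle=\E\|\Pi X\|^2$. Averaging this identity with~\eqref{drift}, and using $w\ge1$, gives
\[
\E\langle\Pi X,e\rangle\ge\frac1{2w}\,\E\min_x\Big[\|\Pi x\|^2+\frac{\gamma^2}b\sum_i\|\Pi\xi_i(x)\|^2\Big]=:\delta .
\]
The minimum of this nonnegative quadratic is attained and does not depend on $\theta$. Suppose it is zero for the first example. By~\eqref{xi}, some $x$ in the span of the labels then satisfies
\[
\Pi(H_i-H_1)(x-x^*)=\Pi(A_i^\top\eps_i-A_1^\top\eps_1),\qquad i=2,\dots,b .
\]
The stacked left sides lie in a fixed subspace of dimension at most $p$. The stacked right sides form a linear map of $\eps$ whose rank is at least
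\[
\sum_{i\ge2}\rank(\Pi A_i^\top)\ge\rank(H_2+\dots+H_b)-p>p .
\]
So $\eps$ lies in a proper subspace determined by the labels and the operators. Outside that subspace, $\delta>0$.
\end{proof}

\end{document}
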